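# THE SLATER CONUNDRUM WITHOUT A LATTICE: WHEN SINGULAR DUAL SOLUTIONS CANNOT BE AVOIDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Ryan and Stern proved that an infinite dimensional Riesz space with an order unit has a nonzero positive singular functional if it is σ-order complete or has the projection property. We weaken the hypothesis and strengthen the conclusion, working in any ordered vector space whose positive cone has a core point. Such a functional exists if and only if some convex program in two real variables satisfies Slater's condition, has a finite value, and receives a finite dual bound only from singular multipliers. The program can be taken linear if the space is uniformly complete. Such a program exists, with at least $2^{\mathfrak c}$ optimal dual solutions, if the space is infinite dimensional and is either monotone σ-complete with the Riesz decomposition property or a Riesz space with the projection property. In a separable Archimedean space with the Riesz decomposition property, it exists exactly when the set of pure states is not discrete. In $L_\infty[0,1]$, Slater programs with generic affine constraints in finitely many variables have only singular optimal multipliers. Finally, the principal projection property does not force singular functionals, which settles a question of Martin, Ryan and Stern.

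**Key words.** Infinite dimensional optimization, Lagrangian duality, ordered vector spaces, singular functionals

**AMS subject classifications.** 46N10, 46A40, 90C46, 90C48

## 1. Introduction.

Slater's condition is the usual guarantee that a convex program has a Lagrange multiplier. When the constraints take values in an infinite dimensional ordered vector space, the multiplier is a positive linear functional on that space. Countably additive functionals behave like price vectors. Singular functionals, such as generalized limits on $\ell_\infty$, do not.

Martin, Ryan and Stern [15] found that the interior points required by Slater's condition tend to bring singular functionals with them. They called this the *Slater conundrum*. Their main result is the following.

**Theorem 1.1** ([15, Theorem 3.13]). *An infinite dimensional Riesz space with an order unit has a nonzero positive singular functional if it is σ-order complete or has the projection property.*

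This theorem leaves open whether any program needs these functionals, and whether the lattice structure matters. We address both questions.

### 1.1. Motivation.

**Example 1.2.** Consider a variant of an example of Karney [12], with constraint space $\ell_\infty$:
$$\inf\{t:\ t+r/n\ge 0,\ \ n=1,2,\dots\}.$$
Its value is $0$, and $(t,r)=(1,0)$ is a Slater point. A dual feasible $\psi$ must satisfy $\psi((1,1,\dots))=1$ and $\psi((1/n)_n)=0$. Every generalized limit does so, but no nonnegative summable price vector does. Restricting the dual to price vectors therefore opens an infinite duality gap. ◁

**Example 1.3.** The real sequences that take finitely many values form a Riesz space with the projection property, so Theorem 1.1 applies. However, a linear program with finitely many variables and data in this space has only finitely many distinct constraints. If its value is finite, it has an optimal price vector of finite support. Singular functionals exist here, yet no such linear program needs them. ◁

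**Example 1.4.** Let $h$ be the diagonal operator on $\ell_2$ with entries $1/n$. The semidefinite program $\inf\{t: tI+rh\succeq 0\}$ behaves like Example 1.2, since no positive trace class $\rho$ has $\operatorname{tr}\rho=1$ and $\operatorname{tr}\rho h=0$. The self-adjoint operators do not form a lattice, so Theorem 1.1 does not apply. ◁

### 1.2. Our Contributions.

In all of our results the positive cone has a core point. We call a convex program *singular* if it satisfies Slater's condition, has a finite value, and receives a finite dual bound only from nonzero singular functionals. Write $\mathfrak c=2^{\aleph_0}$.

Theorem 3.3 shows that Example 1.2 is universal. In an arbitrary ordered vector space, a nonzero positive singular functional exists if and only if there is a singular program in two real variables. The program can be taken linear if the space is uniformly complete. Example 1.3 shows that linearity can fail otherwise. Proposition A.1 shows that one variable does not suffice in $\ell_\infty$ or $L_\infty[0,1]$.

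Theorem 3.7 is the direct strengthening of Theorem 1.1. It replaces σ-order complete Riesz spaces by the strictly larger class of monotone σ-complete spaces with the Riesz decomposition property. It replaces one singular functional by a singular program in two variables with at least $2^{\mathfrak c}$ optimal dual solutions. This cardinal is best possible.

Theorem 3.10 shows that singular optimal multipliers are generic, for affine constraints in finitely many variables, in a class of spaces that includes $L_\infty[0,1]$.

Section 4 describes ways of escaping the conundrum. It disproves the conjecture on the principal projection property in [15, Remark 3.14]. It also gives an exact criterion for separable Archimedean spaces with the Riesz decomposition property. One example there answers a question of Glück [9, Open Problem 2.5] in the negative.

### 1.3. Literature Review.

Singular multipliers in $L_\infty$ were studied by Rockafellar and Wets [19] and Ponstein [17]. For later work on duality with infinitely many constraints, see [3, 10].

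For lattices, the sharpest existence result known to us goes back to Veksler [21]; see also Fremlin [8]. All Radon measures on a compact space $T$ are σ-order continuous on $C(T)$ exactly when every nonempty zero set in $T$ has nonempty interior. Proposition 4.2 can also be derived from this criterion, and we claim novelty there only for the application to the conjecture.

Outside lattices, order continuity has been studied by Glück [9], by Lemmens, Roelands and Wortel [13], and by Bilokopytov et al. [4]. These papers do not concern Lagrangian duality. The equivalence of (a), (b) and (c) in Theorem 3.3 is elementary. The new content of that theorem is the passage to programs in two variables.

Several of our tools have precedents. Inequalities of the type proved by Simons [20] and theorems of James type connect dual attainment with order continuity in the theory of risk measures [11, 16]. Delbaen [6] derived countable additivity from differentiability on $L_\infty$, which anticipates Corollary 4.1 in that space. The proof of Theorem 3.6 is a classical gliding hump argument, and it uses suprema of subseries as in [9, Theorem 3.1]. The Bourgain–Stegall theorem on support functionals (see [5]) gives generic nonattainment in $L_\infty[0,1]$ for the program $\inf\{t: t\mathbf 1\succeq b\}$, a special case of the situation in Theorem 3.10.

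Section 2 fixes the setting. Section 3 proves the main results, and Section 4 treats the exceptions. The appendices contain two supporting arguments. Results of [9] and [15] are numbered as in their preprint versions.

## 2. Optimization in Ordered Vector Spaces.

### 2.1. Lagrangian Duality.

Throughout, $Y\neq\{0\}$ is a real vector space ordered by a pointed convex cone $P$, and $e$ is a fixed *core point* of $P$. This means that $e$ is an order unit: every $y\in Y$ satisfies $-te\preceq y\preceq te$ for some $t>0$. Let $P'$ be the cone of positive linear functionals on $Y$.

For a nonempty convex set $\Omega\subseteq\mathbb R^d$, a convex function $f:\Omega\to\mathbb R$ and a $P$-convex map $G:\Omega\to Y$, consider
$$v=\inf\{f(x):x\in\Omega,\ G(x)\preceq0\}.\tag{CP}$$
The dual problem maximizes
$$L(\psi)=\inf_{x\in\Omega}\,[f(x)+\psi(G(x))]$$
over $\psi\in P'$. Weak duality gives $L(\psi)\le v$. *Slater's condition* holds if $-G(\bar x)$ is a core point of $P$ for some $\bar x\in\Omega$.

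**Theorem 2.1** ([15, Corollary 2.2]). *If Slater's condition holds and $v$ is finite, then $L(\psi)=v$ for some $\psi\in P'$.*

### 2.2. Core Points and States.

A *state* is a functional $\varphi\in P'$ with $\varphi(e)=1$. Every element of $P'$ is a nonnegative multiple of a state. The states form a nonempty convex set $K$ that is compact under pointwise convergence. Its extreme points are the *pure states*, and they form the set $\partial K$.

Write $\hat y(\varphi)=\varphi(y)$, and let $A$ be the uniform closure of $\{\hat y:y\in Y\}$ in $C(K)$. Elements of $A$ are affine. The Hahn–Banach theorem gives
$$\max_K\hat y=\inf\{t:y\preceq te\}.\tag{2.1}$$
In particular, $y$ is a core point of $P$ if and only if $\hat y>0$ on $K$.

The space $Y$ is *Archimedean* if $ny\preceq z$ for all $n$ implies $y\preceq0$. In that case $y\succeq0$ if and only if $\hat y\ge0$, the formula $\|y\|=\max_K|\hat y|$ defines a norm, and $P$ is closed. If this norm is complete, $Y$ is *uniformly complete*. Separability also refers to this norm. See [1] for these facts and for the theorems of Krein–Milman, Milman and Bauer.

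The space is *monotone σ-complete* if every increasing sequence that is bounded above has a supremum. It is then Archimedean: $z=\inf_n e/n$ exists and satisfies $2z=z$. It is also uniformly complete, by a theorem of Handelman [7, Theorem 1.1].

We use the *Riesz decomposition property* in its equivalent interpolation form: whenever $y_1,y_2\preceq z_1,z_2$, some $w$ satisfies $y_1,y_2\preceq w\preceq z_1,z_2$.

Every Riesz space has this property. A Riesz space has the *(principal) projection property* if every (principal) band is a projection band. Either property implies that it is Archimedean [14, Theorem 25.1]. A *component* of $e$ is an element $a$ with $a\wedge(e-a)=0$.

### 2.3. Countable Additivity.

Write $x_n\downarrow0$ if $(x_n)$ is decreasing with infimum $0$ in $Y$.

**Definition 2.2.** A functional $\psi\in P'$ is *countably additive* if $\psi(x_n)\to0$ whenever $x_n\downarrow0$. It is *singular* if the only countably additive $\psi'\in P'$ with $\psi-\psi'\in P'$ is $\psi'=0$.

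No lattice operation appears in this definition. In a Riesz space it agrees with the one in [15]. Indeed, the σ-order continuous functionals form an ideal of the order dual, and a positive functional is disjoint from an ideal exactly when it dominates no nonzero positive element of it.

**Definition 2.3.** The program (CP) is *singular* if Slater's condition holds, $v$ is finite, and every $\psi\in P'$ with $L(\psi)>-\infty$ is nonzero and singular.

By Theorem 2.1, a singular program has optimal dual solutions and no duality gap. If its dual is restricted to countably additive functionals, the dual value falls to $-\infty$.

## 3. The Slater Conundrum.

### 3.1. From Singular Functionals to Singular Programs.

Example 1.2 rests on one nonnegative vector $h$ that is annihilated only by singular states. Without lattice operations there is no evident formula for such a vector. We obtain it from the following result.

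**Theorem 3.1** (Simons [20]). *Let $(g_n)$ be a uniformly bounded sequence of real functions on a set $S$, and let $B\subseteq S$. Suppose that whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$, the function $\sum_n\lambda_ng_n$ attains its supremum over $S$ at a point of $B$. Then*
$$\sup_B\ \limsup_n g_n\ \ge\ \inf\Big\{\sup_S g:\ g\in\operatorname{conv}\{g_n:n\ge1\}\Big\}.$$

**Lemma 3.2.** *If some state is not countably additive, there is $h\in A$ with $\min_Kh=0$ such that every state in $F=\{\varphi\in K:h(\varphi)=0\}$ is singular.*

*Proof.* Choose $x_n\downarrow0$, a state $\varphi_0$ and $\delta>0$ with $\varphi_0(x_n)\ge\delta$ for all $n$. Put $B=\{\varphi\in K:\varphi(x_n)\to0\}$. The functions $\hat x_n$ are uniformly bounded and tend to $0$ on $B$, while each of their convex combinations is at least $\delta$ at $\varphi_0$.

The conclusion of Theorem 3.1 therefore fails. Hence some $g=\sum_n\lambda_n\hat x_n\in A$ has no maximizer in $B$. Put $h=\max_Kg-g$. Then $F$ is nonempty and disjoint from $B$, so it contains no countably additive state.

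Suppose that $\varphi\in F$ dominates a nonzero countably additive $\psi\in P'$. Put $\lambda=\psi(e)\in(0,1]$ and $\varphi_1=\psi/\lambda$. Then $\varphi=\lambda\varphi_1+(1-\lambda)\varphi_2$ for some state $\varphi_2$. Since $h$ is affine and nonnegative, $\varphi_1\in F$. This is a contradiction. □

The function $h$ need not come from an element of $Y$, as Example 1.3 shows. We get around this by making $h$ the asymptotic slope of a concave curve in $Y$.

**Theorem 3.3.** *For any ordered vector space $Y$ with a core point $e$, the following are equivalent.*

(a) *There is a nonzero positive singular functional on $Y$.*

(b) *Some positive functional on $Y$ is not countably additive.*

(c) *The vector $e$ is the supremum of an increasing sequence of vectors that are not core points of $P$.*

(d) *There is a singular program in two real variables with constraint space $Y$.*

*If $Y$ is uniformly complete, they are also equivalent to the following.*

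(e) *For some $h\in P$, the linear program $\inf\{t:\ te+rh\succeq0,\ (t,r)\in\mathbb R^2\}$ is singular.*

*Proof.* The implications (a)⇒(b) and (e)⇒(d) are immediate, and (d)⇒(a) follows from Theorem 2.1.

(b)⇒(c). Take $x_n,\varphi_0,\delta$ as in the proof of Lemma 3.2. The vectors $z_n=e-x_n/\delta$ increase to $e$. They are not core points, because $\varphi_0(z_n)\le0$.

(c)⇒(b). Let $(z_n)$ be the sequence in (c). By (2.1), the compact sets $\{\varphi\in K:\varphi(z_n)\le0\}$ are nonempty. They decrease, so they have a common point $\varphi$. Then $e-z_n\downarrow0$ and $\varphi(e-z_n)\ge1$.

(b)⇒(d). Take $h$ and $F$ from Lemma 3.2. Since $h\in A$, we can choose $u_n\in Y$ for $n\ge0$ with
$$h+4^{-n}\le\hat u_n\le h+3\cdot4^{-n}.$$
Then $\hat u_n-\hat u_{n+1}\ge4^{-n-1}>0$, so $u_n\succeq u_{n+1}$ by (2.1). Define
$$\ell_n(r)=\sum_{k<n}u_k+(r-n)u_n,\qquad U(r)=\ell_n(r)\quad\text{for }r\in[n,n+1].$$
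We have $\ell_{n+1}(r)-\ell_n(r)=(n+1-r)(u_n-u_{n+1})$. Thus $U$ is well defined on $[0,\infty)$, and $U(r)\preceq\ell_m(r)$ for all $m$ and all $r\ge0$.

If $r=\lambda r'+(1-\lambda)r''$ lies in $[m,m+1]$, with $r',r''\ge0$ and $\lambda\in[0,1]$, then
$$U(r)=\lambda\ell_m(r')+(1-\lambda)\ell_m(r'')\succeq\lambda U(r')+(1-\lambda)U(r'').$$
So $U$ is concave. Summing the bounds on $\hat u_n$ gives
$$r\,h(\varphi)\le\varphi(U(r))\le r\,h(\varphi)+4\qquad(\varphi\in K,\ r\ge0).\tag{3.1}$$

Consider the convex program
$$\inf\{t:\ -te-U(r)\preceq0,\ \ t\in\mathbb R,\ r\ge0\}.$$
Slater's condition holds at $(1,0)$. The point $(0,0)$ is feasible, so $v\le0$. Minimizing over $t$ shows that $L(\psi)=-\infty$ unless $\psi$ is a state. For a state, $L(\psi)=-\sup_r\psi(U(r))$. By (3.1), this is at least $-4$ if $\psi\in F$, and is $-\infty$ otherwise. Since $F\ne\emptyset$, weak duality gives $v\ge-4$. The program is singular.

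(b)⇒(e). If $Y$ is uniformly complete, the function in Lemma 3.2 comes from a vector $h\in P$. The linear program has the Slater point $(1,0)$. Its dual function is $0$ on $F$ and $-\infty$ elsewhere, and its value $0$ is attained at $(0,0)$. □

We say that $Y$ *exhibits the conundrum* if (a)–(d) hold.

**Remark 3.4.** For Riesz spaces, (c)⇒(a) is [15, Theorem 3.8]. In (e), fixing $r=1$ gives a linear program in one variable whose optimal dual solutions are exactly the states in $F$. The second variable turns nonattainment by countably additive functionals into a duality gap. ◁

### 3.2. Completeness and the Number of Singular Dual Solutions.

We now show that, under hypotheses like those of Theorem 1.1, a program in finitely many variables cannot single out a singular multiplier.

**Lemma 3.5.** *Let $\psi$ be a state that is not countably additive.*

(i) *If $Y$ is a Riesz space with the principal projection property, there are pairwise disjoint components $a_n$ of $e$ whose partial sums increase to $e$ and satisfy $\sum_n\psi(a_n)<1$.*

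(ii) *If $Y$ is monotone σ-complete or is a Riesz space with the projection property, there are $a_n\in P$ with the following properties. For every $S\subseteq\mathbb N$, the finite subsums of $(a_n)_{n\in S}$ have a supremum $a_S$. Moreover, $\sum_n\psi(a_n)<\psi(a_{\mathbb N})$.*

*Proof.* Choose $x_n\downarrow0$ and $\varepsilon>0$ with $x_1\preceq e$ and $\psi(x_n)\ge2\varepsilon$ for all $n$.

(i) Let $Q_n$ be the projection onto the band generated by $(x_n-\varepsilon e)^+$. The components $p_n=Q_ne$ decrease. From $Q_n(x_n-\varepsilon e)\succeq0$ and $(I-Q_n)(x_n-\varepsilon e)\preceq0$ we obtain
$$\varepsilon p_n\preceq x_n\preceq p_n+\varepsilon e.$$
Thus $p_n\downarrow0$ and $\psi(p_n)\ge\varepsilon$. Put $p_0=e$ and $a_n=p_{n-1}-p_n$.

(ii) In the monotone σ-complete case, take $a_n=x_n-x_{n+1}$. All finite subsums lie below $x_1$, and $a_{\mathbb N}=x_1$.

In the other case, take the $a_n$ from (i). Let $a_S$ be the projection of $e$ onto the band generated by $\{a_n:n\in S\}$. It dominates the finite subsums. Suppose that $w$ also dominates them, and put $z=a_S-a_S\wedge w$. Then $z$ belongs to the band. Also $0\preceq z\preceq e-a_n$ for $n\in S$, so $z$ is disjoint from every generator of the band. Hence $z=0$ and $a_S\preceq w$. □

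**Theorem 3.6.** *Let $Y$ be monotone σ-complete or a Riesz space with the projection property, and consider any program* (CP) *with $\Omega\subseteq\mathbb R^d$. If $\psi\in P'$ is not countably additive, then at least $2^{\mathfrak c}$ functionals $\psi'\in P'$ satisfy $L(\psi')=L(\psi)$.*

*Proof.* A real convex function on $\Omega$ is continuous on the relative interior, and has the same infimum there as on $\Omega$. Let $x^1,x^2,\dots$ be dense in the relative interior, and put $y_j=G(x^j)$. Then $L(\psi')$ depends only on the numbers $\psi'(y_j)$. It suffices to find $2^{\mathfrak c}$ positive functionals that agree with $\psi$ on every $y_j$. For this purpose we may assume that $\psi$ is a state.

Take $(a_n)$ from Lemma 3.5(ii). The supremum of a sum of two sets is the sum of their suprema, so $a_{S\cup S'}=a_S+a_{S'}$ for disjoint $S,S'$. Put $w_n=a_{[n,\infty)}$. Then $w_n\downarrow0$ and $\delta=\lim_n\psi(w_n)>0$.

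**Claim.** *For every $\varepsilon>0$, the set $C_\varepsilon=\{\varphi\in K:\inf_n\varphi(w_n)<\varepsilon\}$ is dense in $K$.*

*Proof of Claim.* The set is an increasing union of convex sets, so it is convex. Suppose it is not dense. Separation, followed by subtraction of a multiple of $e$, gives $y\in Y$ with $\hat y\le0$ on $C_\varepsilon$ and $\max_K\hat y>0$. Scale $y$ so that $\hat y\le\varepsilon$. Then $\hat y\le\hat w_n$ both on and off $C_\varepsilon$. Since $Y$ is Archimedean, $y\preceq w_n$ for all $n$. Hence $y\preceq0$, a contradiction. †

Set $n_1=1$. Given $n_k$, use the Claim to choose $\varphi_k\in C_{1/k}$ with
$$\sum_{j\le k}|(\varphi_k-\psi)(y_j)|+\sum_{n<n_k}|(\varphi_k-\psi)(a_n)|+|(\varphi_k-\psi)(w_{n_k})|<\frac1k .$$
Then choose $n_{k+1}>n_k$ with $\varphi_k(w_{n_{k+1}})<1/k$.

For $J\subseteq\mathbb N$, let $S(J)=\bigcup_{k\in J}[n_k,n_{k+1})$. For every $k$,
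$$a_{S(J)}=\sum_{n\in S(J),\,n<n_k}a_n+\mathbf 1_J(k)\,(w_{n_k}-w_{n_{k+1}})+\rho_k,\qquad 0\preceq\rho_k\preceq w_{n_{k+1}}.$$
Applying $\varphi_k$ gives, as $k\to\infty$,
$$\varphi_k(a_{S(J)})=\sum_{n\in S(J)}\psi(a_n)+\delta\,\mathbf 1_J(k)+o(1).\tag{3.2}$$

For a free ultrafilter $\mathcal U$ on $\mathbb N$, let $\varphi_{\mathcal U}=\lim_{\mathcal U}\varphi_k\in K$. This state agrees with $\psi$ on every $y_j$. By (3.2), the number
$$\varphi_{\mathcal U}(a_{S(J)})-\sum_{n\in S(J)}\psi(a_n)$$
equals $\delta$ if $J\in\mathcal U$ and $0$ otherwise. Distinct ultrafilters therefore give distinct states. There are $2^{\mathfrak c}$ free ultrafilters on $\mathbb N$ [18]. □

We can now prove the strengthening of Theorem 1.1.

**Theorem 3.7.** *Let $Y$ be an infinite dimensional ordered vector space whose positive cone has a core point. Assume that either*

(i) *$Y$ is monotone σ-complete and has the Riesz decomposition property, or*

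(ii) *$Y$ is a Riesz space with the projection property.*

*Then there is a singular program in two real variables, with constraint space $Y$, that has at least $2^{\mathfrak c}$ optimal dual solutions. In case* (i) *it can be taken linear.*

*Proof.* We first show that $Y$ exhibits the conundrum. In case (ii) this is Theorem 1.1.

In case (i), suppose that every state is countably additive. By Dini's theorem on $K$, every increasing sequence that is bounded above converges in norm to its supremum. We show that $Y$ is then a lattice.

Fix $x,y\in Y$, and let $\Lambda$ be their set of common lower bounds. It is nonempty, and it is directed upward by interpolation. For every $k$ there is $z_k\in\Lambda$ such that $\|w-z_k\|\le1/k$ for all $w\in\Lambda$ with $w\succeq z_k$. Otherwise we could build an increasing sequence in $\Lambda$ that is not Cauchy. This property persists when $z_k$ is increased within $\Lambda$, so we may take $(z_k)$ increasing.

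Let $z=\sup_kz_k\in\Lambda$. Given $w\in\Lambda$ and $k$, choose $w'\in\Lambda$ above $w$ and $z_k$. Then
$$w\preceq w'\preceq z_k+e/k\preceq z+e/k.$$
Since $Y$ is Archimedean, $w\preceq z$. Thus $z=x\wedge y$. So $Y$ is a σ-order complete Riesz space, and Theorem 1.1 contradicts our supposition.

Theorem 3.3 now supplies a singular program in two variables. It is linear in case (i), because $Y$ is then uniformly complete. By Theorem 2.1 it has an optimal dual solution, which is not countably additive. Apply Theorem 3.6. □

The cardinal cannot be raised, since $\ell_\infty$ has only $2^{\mathfrak c}$ linear functionals. The next example shows that (i) reaches beyond lattices.

**Example 3.8.** Let $T$ be an uncountable set with two distinguished points $a,b$. Let $Y$ consist of the bounded functions $y$ on $T$ that equal $(y(a)+y(b))/2$ outside a countable set, ordered pointwise. The constant $1$ is a core point. Pointwise limits of bounded monotone sequences stay in $Y$, so $Y$ is monotone σ-complete.

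Given $y_1,y_2\preceq z_1,z_2$, let $l=\max(y_1,y_2)$ and $u=\min(z_1,z_2)$ pointwise, and put $m=(l(a)+l(b))/2$. Define $w=l$ at $a$ and $b$, and let $w(t)$ be the median of $l(t),m,u(t)$ elsewhere. Then $w\in Y$ interpolates.

However, $\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}}$ and $0$ have no supremum. Every upper bound is at least $1/2$ at some point other than $a,b$, and can be lowered to $0$ there. ◁

**Remark 3.9.** By Dini's theorem, a monotone σ-complete space exhibits the conundrum exactly when some order bounded increasing sequence fails to converge in norm. In that case the conclusion of Theorem 3.7(i) holds without the decomposition property. This covers the self-adjoint operators of Example 1.4.

Some extra hypothesis is needed. For a Hilbert space $H$, order $\mathbb R\times H$ by the cone $\{(t,x):\|x\|\le t\}$. Every order bounded increasing sequence converges in norm, so all positive functionals are countably additive (compare [4]). ◁

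### 3.3. Generic Programs.

The programs above were built for the purpose. We now show that in some standard spaces singular optimal multipliers are typical.

Let $Y=C(T)$, where $T$ is a compact Hausdorff space carrying a Radon probability measure of full support. By the Kakutani–Krein representation [2], these are the uniformly complete Riesz spaces with an order unit and a strictly positive functional. The space $L_\infty[0,1]$ is of this form, with no isolated points in $T$.

Fix $d\ge1$. Given $(a_1,\dots,a_d,b)\in Y^{d+1}$ and a convex $f:\mathbb R^d\to\mathbb R$, consider
$$\inf\Big\{f(x):\ \sum_ix_ia_i\succeq b\Big\}.\tag{3.3}$$
Call the data *purely singular* if, for every $f$ such that (3.3) satisfies Slater's condition and has a finite value, all optimal dual solutions are singular. The zero functional counts as singular here. It is not optimal when $f$ is linear and nonzero.

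**Theorem 3.10.** *For $Y=C(T)$ as above, the purely singular data contain a dense $G_\delta$ subset of $Y^{d+1}$ if and only if $T$ has no isolated points.*

*Proof.* Suppose that $T$ has no isolated points. By Lemma B.1, for a dense $G_\delta$ set of data, every nontrivial linear combination of $a_1,\dots,a_d,b$ has a nowhere dense zero set. In particular these vectors are linearly independent. Fix such data, an objective $f$ as in the definition, and an optimal dual solution $\psi$.

Take feasible points $x^k$ with $f(x^k)\to v$, and put $w_k=\sum_ix^k_ia_i-b\succeq0$. Since $v=L(\psi)\le f(x^k)-\psi(w_k)$, we have $\psi(w_k)\to0$. Linear independence gives $\inf_k\|w_k\|>0$. A subsequence of $w_k/\|w_k\|$ therefore converges to a nonzero $w\succeq0$ in the span of the data, and $\psi(w)=0$.

The zero set of $w$ is nowhere dense, so $(\mathbf 1-nw)^+\downarrow0$ in $C(T)$. If $\psi'\in P'$ is countably additive and dominated by $\psi$, then
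$$\psi'(\mathbf 1)=\psi'(\mathbf 1-nw)\le\psi'\big((\mathbf 1-nw)^+\big)\to0.$$
Hence $\psi'=0$, and $\psi$ is singular.

Conversely, let $t_0$ be isolated. Consider the nonempty open set of data with $\|a_1-\mathbf 1\|<1/4$ and $\|b-\mathbf 1_{\{t_0\}}\|<1/4$. Take $f(x)=\sum_ia_i(t_0)x_i$. The point $(2,0,\dots,0)$ is a Slater point, and $(b(t_0)/a_1(t_0),0,\dots,0)$ is feasible with objective value $b(t_0)$. Evaluation at $t_0$ has dual value $b(t_0)$, so it is optimal. It is nonzero and countably additive, so these data are not purely singular. □

## 4. Escaping the Slater Conundrum.

Theorem 3.6 gives a condition on the program that rules out singular multipliers.

**Corollary 4.1.** *Let $Y$ be monotone σ-complete or a Riesz space with the projection property. If a program* (CP) *in finitely many variables has fewer than $2^{\mathfrak c}$ optimal dual solutions, all of them are countably additive. In particular, a unique optimal multiplier is countably additive.*

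We turn to spaces in which the conundrum does not arise at all. It was suggested in [15, Remark 3.14] that the principal projection property might suffice in Theorem 1.1. The exact condition is as follows.

**Proposition 4.2.** *A Riesz space with order unit $e$ and the principal projection property exhibits the conundrum if and only if $e$ is the supremum of an infinite sequence of pairwise disjoint nonzero components.*

*Proof.* For necessity, use Lemma 3.5(i) and discard the zero terms. Infinitely many remain, since $\sum_n\psi(a_n)<\psi(e)$. For sufficiency, each partial sum is disjoint from the next term, so it is not a core point. Thus Theorem 3.3(c) holds. □

**Example 4.3.** Let $Y$ be the space of real functions on an uncountable set that are constant outside a finite set. It is a sublattice of the space in [15, Example 3.5], and it is infinite dimensional with order unit $\mathbf 1$. The support of any $y\in Y$ is finite or cofinite. Multiplication by the indicator of that support projects onto the band generated by $y$. So $Y$ has the principal projection property.

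An infinite disjoint sequence of nonzero components consists of indicators of finite sets. These sets miss some point $t$, so $\mathbf 1-\mathbf 1_{\{t\}}$ is an upper bound for the sequence. By Proposition 4.2, $Y$ has no nonzero positive singular functional. The conjecture is false. ◁

This example is not separable. In separable spaces with the decomposition property, the pure states decide the matter, and no completeness is needed.

**Theorem 4.4.** *Let $Y$ be a separable Archimedean ordered vector space with a core point and the Riesz decomposition property. A pure state is countably additive if and only if it is an isolated point of $\partial K$. The space exhibits the conundrum if and only if $\partial K$ is not discrete.*

*Proof.* Suppose that $\varphi_0$ is isolated in $\partial K$. By Milman's theorem, it lies outside the closed convex hull of the other pure states. So some $y\in Y$ has $\varphi_0(y)=1$ and $\hat y\le0$ on $\partial K\setminus\{\varphi_0\}$.

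Let $x_n\downarrow0$, and put $\varepsilon=\lim_n\varphi_0(x_n)$. Then $\varepsilon\hat y\le\hat x_n$ on $\partial K$, and hence on $K$ by the Krein–Milman theorem. Thus $\varepsilon y\preceq x_n$ for all $n$, which gives $\varepsilon y\preceq0$ and $\varepsilon=0$. So $\varphi_0$ is countably additive.

For the converse we need the following formula, valid for every pure state $\varphi$:
$$\inf\{\varphi(z):z\succeq0,\ z\succeq y\}=\max\{\varphi(y),0\}.\tag{4.1}$$
The left side is a sublinear function of $y$. A linear functional below it is positive and dominated by $\varphi$, so by purity it equals $\lambda\varphi$ for some $\lambda\in[0,1]$. The Hahn–Banach theorem now gives "$\le$" in (4.1). The reverse inequality is clear.

Let $\varphi_0$ be a pure state that is not isolated, and put $D=\{x\in P:\varphi_0(x)>1\}$.

**Claim 1.** *The set $D$ is directed downward.*

*Proof of Claim 1.* Let $x,x'\in D$ with $\varphi_0(x)\le\varphi_0(x')$. By (4.1), some $z\succeq0$ satisfies $z\succeq x-x'$ and $\varphi_0(z)<\varphi_0(x)-1$. Both $0$ and $x-z$ lie below $x$ and $x'$. Any element interpolating between these pairs belongs to $D$. †

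**Claim 2.** *Every lower bound $y$ of $D$ satisfies $y\preceq0$.*

*Proof of Claim 2.* Let $\varphi\ne\varphi_0$ be pure. Distinct states are linearly independent, so some $u\in Y$ has $\varphi_0(u)=2$ and $\varphi(u)=0$. Every $z\succeq0$ with $z\succeq u$ belongs to $D$. Thus (4.1) gives $\varphi(y)\le0$. Since $\varphi_0$ is not isolated, continuity gives $\varphi_0(y)\le0$ as well. So $\hat y\le0$ on $\partial K$, and therefore $y\preceq0$. †

Choose a norm dense sequence $(d_n)$ in $D$. By Claim 1, there is a decreasing sequence $(x_n)$ in $D$ with $x_n\preceq d_n$. Since $P$ is closed, every lower bound of $(x_n)$ is a lower bound of $D$. Claim 2 gives $x_n\downarrow0$, while $\varphi_0(x_n)>1$. So $\varphi_0$ is not countably additive.

It remains to show that if all pure states are countably additive, then all states are. For $x_n\downarrow0$, the function $\lim_n\hat x_n$ is nonnegative, affine and upper semicontinuous, and it vanishes on $\partial K$. By Bauer's maximum principle it vanishes on $K$. □

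In an Archimedean Riesz space $\partial K$ is compact, so it is discrete only in finite dimensions. Without a lattice, the discrete case does occur in infinite dimensions.

**Example 4.5.** Let $Y$ be the space of convergent sequences with $\lim_ny_n=(y_1+y_2)/2$, ordered coordinatewise. This standard example from the theory of simplices is a separable Banach space with core point $(1,1,\dots)$. The interpolation formula of Example 3.8, with $a=1$ and $b=2$, gives the Riesz decomposition property.

For every $n$, some $u^n\in Y$ has $n$th coordinate $1$ and all other coordinates nonpositive. For $n\ge3$ take the unit vector, and for $n=1,2$ take $\pm(1,-1,0,0,\dots)$.

Let $(x_\alpha)$ be a decreasing net with infimum $0$, and put $\varepsilon=\inf_\alpha x_\alpha(n)$. Then $\varepsilon u^n$ is a lower bound of the net, so $\varepsilon=0$. Thus the net tends to zero in each coordinate, and so do its values at infinity. Dini's theorem on $\mathbb N\cup\{\infty\}$ gives $\|x_\alpha\|\to0$. Every positive functional on $Y$ is therefore countably additive.

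We have also shown that every increasing net with a supremum converges in norm. Yet the sequence $\sum_{n=3}^Nu^n$ is increasing and order bounded, and it is not Cauchy. Glück [9, Open Problem 2.5] asks whether the first property, in an ordered Banach space, forces all order bounded increasing sequences to converge. This example shows that it does not. ◁

## Appendix A. Programs in One Variable.

The hypothesis below holds in $\ell_\infty$ and $L_\infty[0,1]$. Hence the number two in Theorems 3.3 and 3.7 cannot be lowered in general.

**Proposition A.1.** *Suppose that for every $y\notin-P$ there is a countably additive $\psi\in P'$ with $\psi(y)>0$. If $\Omega\subseteq\mathbb R$, Slater's condition holds and $v$ is finite, then $v$ is the supremum of $L(\psi)$ over countably additive $\psi\in P'$.*

*Proof.* Fix $\alpha<v$ and a Slater point $s_0$, and put $C=\{s\in\Omega:f(s)\le\alpha\}$. If $C$ is empty, then $L(0)\ge\alpha$. Otherwise $C$ is an interval of infeasible points, and by symmetry we may assume it lies to the left of $s_0$.

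Convexity of $G$ shows that points slightly to the left of $s_0$ are feasible. Hence $s_1=\sup C<s_0$. Either $s_1$ is the left endpoint of $\Omega$, in which case $C=\{s_1\}$, or $f$ is continuous at $s_1$. In both cases $s_1\in C$.

Choose a countably additive $\psi$ such that the convex function $g=\psi\circ G$ has $g(s_1)>0$. Since $g(s_0)<0$, we have $g>0$ on $\Omega\cap(-\infty,s_1]$. Thus $\inf\{f(s):g(s)\le0\}\ge\alpha$. Theorem 2.1, applied to this scalar constraint, gives $\lambda\ge0$ with $L(\lambda\psi)\ge\alpha$. □

## Appendix B. Generic Linear Independence.

**Lemma B.1.** *Let $T$ be a compact Hausdorff space without isolated points that carries a Radon probability measure $\mu$ of full support, and let $m\ge1$. For a dense $G_\delta$ set of $y=(y_1,\dots,y_m)\in C(T)^m$, every nontrivial linear combination of the $y_i$ has a nowhere dense zero set.*

*Proof.* Let $\nu$ be the Radon product of $m$ copies of $\mu$, and let $\Delta\subseteq T^m$ be the open set of tuples with distinct entries. For $\tau=(t_1,\dots,t_m)$, put $D_y(\tau)=\det[y_i(t_j)]$. Define
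$$O_k=\big\{y:\ \nu\{\tau\in\Delta:D_y(\tau)=0\}<1/k\big\}.$$

The set $O_k$ is open. Indeed, if $y\in O_k$, then $\nu\{\tau\in\Delta:|D_y(\tau)|\le\eta\}<1/k$ for some $\eta>0$, and $y\mapsto D_y$ is continuous in the uniform norm.

To see that $O_k$ is dense, choose a compact $C\subseteq\Delta$ with $\nu(\Delta\setminus C)<1/k$. By Urysohn's lemma and compactness, there are $g^1,\dots,g^N\in C(T)^m$ such that at each $\tau\in C$ some $D_{g^j}(\tau)$ is nonzero.

Fix $y$, and put $y(s)=y+\sum_js_jg^j$ for $s\in\mathbb R^N$. For $\tau\in C$, the polynomial $s\mapsto D_{y(s)}(\tau)$ is not identically zero, because its coefficient of $s_j^m$ is $D_{g^j}(\tau)$. Its zero set is therefore Lebesgue null. By Fubini's theorem, for almost every $s$ the function $D_{y(s)}$ is nonzero $\nu$-almost everywhere on $C$. For such $s$ we have $y(s)\in O_k$, and $s$ may be taken arbitrarily small.

By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$. Suppose that a nontrivial combination of the $y_i$ vanishes on a nonempty open set $V$. Then $D_y=0$ on $V^m\cap\Delta$. Since $V$ is infinite, this open set is nonempty, so it has positive $\nu$-measure. Hence $y\notin\bigcap_kO_k$. □

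## REFERENCES

[1] E. M. Alfsen, *Compact Convex Sets and Boundary Integrals*, Springer, 1971.

[2] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis: A Hitchhiker's Guide*, Springer, 2006.

[3] A. Basu, K. Martin, and C. T. Ryan, *Strong duality and sensitivity analysis in semi-infinite linear programming*, Mathematical Programming, 161 (2017), pp. 451–485.

[4] E. Bilokopytov, M. Roelands, S. Tiersma, J. H. van der Walt, O. van Gaans, and M. Wortel, *Order convergence in ordered vector spaces: compactness, atoms, pervasiveness, and ice cream spaces*, arXiv:2610.16554, 2026.

[5] R. D. Bourgin, *Geometric Aspects of Convex Sets with the Radon–Nikodým Property*, Lecture Notes in Mathematics 993, Springer, 1983.

[6] F. Delbaen, *Differentiability properties of utility functions*, in Optimality and Risk: Modern Trends in Mathematical Finance, Springer, 2009, pp. 39–48.

[7] D. J. Foulis and S. Pulmannová, *Handelman's theorem for an order unit normed space*, arXiv:1609.08014, 2016.

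[8] D. H. Fremlin, *Riesz spaces with the order-continuity property I*, Mathematical Proceedings of the Cambridge Philosophical Society, 81 (1977), pp. 31–42.

[9] J. Glück, *Increasing sequences in ordered Banach spaces – new theorems and open problems*, arXiv:2409.19768, 2024.

[10] A. Hantoute, A. Y. Kruger, and M. A. López, *Strong duality in infinite convex optimization*, arXiv:2507.04217, 2025.

[11] E. Jouini, W. Schachermayer, and N. Touzi, *Law invariant risk measures have the Fatou property*, Advances in Mathematical Economics, 9 (2006), pp. 49–71.

[12] D. F. Karney, *Duality gaps in semi-infinite linear programming – an approximation problem*, Mathematical Programming, 20 (1981), pp. 129–143.

[13] B. Lemmens, M. Roelands, and M. Wortel, *Infinite dimensional symmetric cones and gauge-reversing maps*, arXiv:2504.12487, 2025.

[14] W. A. J. Luxemburg and A. C. Zaanen, *Riesz Spaces I*, North-Holland, 1971.

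[15] K. Martin, C. T. Ryan, and M. Stern, *The Slater conundrum: duality and pricing in infinite-dimensional optimization*, SIAM Journal on Optimization, 26 (2016), pp. 111–138.

[16] J. Orihuela and M. Ruiz Galán, *Lebesgue property for convex risk measures on Orlicz spaces*, Mathematics and Financial Economics, 6 (2012), pp. 15–35.

[17] J. Ponstein, *On the use of purely finitely additive multipliers in mathematical programming*, Journal of Optimization Theory and Applications, 33 (1981), pp. 37–55.

[18] B. Pospíšil, *Remark on bicompact spaces*, Annals of Mathematics, 38 (1937), pp. 845–846.

[19] R. T. Rockafellar and R. J.-B. Wets, *Stochastic convex programming: singular multipliers and extended duality, singular multipliers and duality*, Pacific Journal of Mathematics, 62 (1976), pp. 507–522.

[20] S. Simons, *A convergence theorem with boundary*, Pacific Journal of Mathematics, 40 (1972), pp. 703–708.

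[21] A. I. Veksler, *P′-points, P′-sets, P′-spaces. A new class of order-continuous measures and functionals*, Doklady Akademii Nauk SSSR, 212 (1973), pp. 789–792.
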